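# Zero-Infinity GAN: Bounded Trajectories of Extragradient Converge to Global Solutions

Claude

*Autonomous unpublished manuscript*

## Abstract

In minimization, the loss decreases along gradient descent, which prevents cycling. Minimax optimization has no such quantity in general, and guarantees for unregularized generative adversarial networks (GANs) are mostly local. For the Zero-Infinity GAN, Lee and Kim analyzed the linear stability of two-timescale extragradient at global solutions and left its global behavior open. We prove a global dichotomy. Consider a wide two-layer sigmoid discriminator with both layers trained, any smooth generator, and almost any finite data set. With high probability over the initial hidden weights, every trajectory either leaves a prescribed bounded region or converges to a global solution. Inside this region there are no cycles and no non-optimal limits, strict or otherwise, and the squared Wasserstein errors have a finite sum. The proof uses a function that peaks at the training samples to build an almost monotone quantity. We also show that neither width nor boundedness can simply be dropped. When only the last generator layer is trained from zero, a trajectory that stays in the region converges to a minimum-norm solution.

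**Keywords:** Zero-Infinity GAN, Two-timescale extragradient, Global convergence, Implicit bias

## 1. Introduction

The theory of gradient descent in nonconvex minimization has two parts. Descent of the loss drives bounded trajectories toward stationary points, and second-order analysis shows which of these points are avoided. For minimax problems, the second part has been developed through two-timescale extragradient (EG) and strict non-minimax points [5, 11]. The first part fails in general, since bounded trajectories can approach cycles that contain no stationary point [10].

Lee and Kim [13] brought the second-order theory to the *Zero-Infinity GAN*, which is the Wasserstein GAN without its Lipschitz constraint. Their main stability result [13, Theorem 3] concerns global solutions whose discriminator has zero output weights. It states that, for large timescale separation, EG converges locally to these points while gradient descent ascent (GDA) escapes them. Its proof computes the spectrum at the solution.

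This leaves three questions. Can a trajectory that starts far from the solutions cycle? Can it converge to a non-optimal point that is not strict, given that such points exist [13, Section 5.2]? And when does the minimum-norm bias of [13], which assumes convergence to a global solution, apply?

We answer these questions for wide discriminators, on trajectories that obey a bound on the generator parameters and the output weights. Nothing is assumed about the distance to a solution or the motion of the hidden weights. Our contributions are as follows:

- Section 4 shows that a wide discriminator can represent a function whose maxima are exactly the training samples, and derives a monotone quantity from it.
- Section 5 proves that EG either leaves the bounded region or converges to a global solution, and shows that both width and boundedness are needed.
- Section 6 obtains the minimum-norm bias with boundedness in place of assumed convergence.

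## 2. Related works

**Limit points of minimax methods.** Two-timescale EG almost surely avoids strict non-minimax points [5, 11]. The global statement in [5, Section 6] additionally assumes the Minty condition, convergence of the iterates, and the absence of non-strict non-minimax points. Other global guarantees require a dominant interaction between the players [9], while a two-sided Polyak–Łojasiewicz condition does not suffice for the GDA flow [15]. Recently, Chen et al. [6] designed a grid-search method whose limits, when they exist, are local minimax points. We analyze unmodified EG, and obtain both the existence and the global optimality of the limit.

**Convergence of GAN training.** Local analyses include [14, 16] and, for point masses with a regularized kernel discriminator, [2, 3]. The model of [2] has stable non-optimal equilibria. Balaji et al. [1] prove global convergence with a linear discriminator, which compares only means. No et al. [17] exclude spurious stationary points in a ball that grows with the generator width. Our result also concerns a region determined by width, but it controls entire trajectories against a nonlinear, unregularized discriminator.

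**Certificates and herding.** Functions that peak on the support of a discrete measure are the dual certificates of super-resolution [4, 8]. Herding [20] uses bounded weights to match moments on time average. We combine these ideas to obtain convergence of the last iterate. Our scaling is that of lazy training [7], and we control the hidden weights for infinite time by a near-identity change of variables, as in averaging theory [19].

## 3. Problem settings

**The Zero-Infinity GAN.** Let $X=(x_1,\dots,x_n)\in\mathbb R^{nd}$ be the data. Let $Y(\theta)=(y_1(\theta),\dots,y_n(\theta))$ be the generator outputs on $n$ presampled latent variables, where $\theta$ collects all trained generator parameters. We assume that $Y$ is $C^\infty$ and write $J=DY$. Put $\sigma(t)=1/(1+e^{-t})$ and $\psi(a,y)=\sigma(a^\top y)-\frac12$. For $w\in\mathbb R^r$ and a matrix $A$ with rows $a_1,\dots,a_r$, the problem of [13] is

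$$\min_\theta\max_{w,A}\Big\{f:=\sum_{l=1}^r w_l\,h_\theta(a_l)\Big\},\qquad h_\theta(a):=\frac1n\sum_{i=1}^n\big[\psi(a,x_i)-\psi(a,y_i(\theta))\big].\tag{1}$$

With $\operatorname{dist}(y):=\min_j|y-x_j|$, define

$$W(\theta):=\min_{\pi}\frac1n\sum_i|y_i(\theta)-x_{\pi(i)}|^2,\qquad \Delta(\theta):=\frac1n\sum_i\operatorname{dist}(y_i(\theta))^2,$$

where $\pi$ ranges over permutations. Thus $W$ is the squared 2-Wasserstein distance between the empirical measures, and $\Delta=0<W$ describes mode collapse. A *global solution* is a stationary point with $W=0$, that is, with $Y=X_\pi:=(x_{\pi(i)})_i$ for some $\pi$. Other stationary points are *non-optimal*.

**Two-timescale methods.** Let $z=(\theta,w,A)$, $F=(\nabla_\theta f,-\nabla_{w,A}f)$ and $\Lambda_\tau=\operatorname{diag}(\tau^{-1}I,I)$. We study

$$\bar z_k=z_k-\kappa\eta\Lambda_\tau F(z_k),\qquad z_{k+1}=z_k-\eta\Lambda_\tau F(\bar z_k).\tag{2}$$

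This is two-timescale EG [5, 12] for $\kappa=1$ and GDA for $\kappa=0$.

**Assumptions.**

- **(A1)** The $2n$ points $\pm x_i$ are distinct.
- **(A2)** $J(\theta)$ has rank $nd$ whenever $W(\theta)=0$.
- **(A3)** The rows of $A_0$ are i.i.d. from a law $\nu$ whose support is compact and has nonempty interior.

(A1) is natural because $\psi(a,\cdot)$ is odd. By Sard's theorem, (A1) and (A2) hold for every smooth generator and Lebesgue-almost every $X$. (A3) covers the usual uniform initialization. We write $\langle c_l\rangle:=\frac1r\sum_lc_l$ and $\|A\|:=\max_l|a_l|$.

## 4. Peak functions: Toward a monotone quantity in GANs

**Definition 1** *Let $\mathcal B$ be a closed ball centered at the origin with the data in its interior. A smooth $\varphi$ is a peak function with margin $c>0$ if $\varphi(x_j)=1$ for all $j$ and $\varphi(y)\le1-c\operatorname{dist}(y)^2$ on $\mathcal B$.*

**Motivating example: Frozen hidden layer.** Suppose that $A$ is fixed, the generated points lie in $\mathcal B$, and $\varphi=\langle v_l\psi(a_l,\cdot)\rangle$ is a peak function. Then

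$$\big\langle v_l(w_{k+1,l}-w_{k,l})\big\rangle=\frac\eta n\sum_i\big[\varphi(x_i)-\varphi(y_i(\bar\theta_k))\big]\ \ge\ c\,\eta\,\Delta(\bar\theta_k).\tag{3}$$

One linear functional of the discriminator therefore never decreases, whatever the generator does. If $w_k$ is bounded, then $\sum_k\Delta(\bar\theta_k)<\infty$. Weight decay or clipping would add a term of indefinite sign to (3), so the argument relies on the unconstrained loss.

**Existence of peak functions.** Random wide layers contain peak functions, and keep them when the hidden weights move. Write $\varphi_{v,A}:=\langle v_l\psi(a_l,\cdot)\rangle$, and call $\mathcal J\varphi:=(\varphi(x_j),\nabla\varphi(x_j))_{j\le n}$ the *jet* of $\varphi$.

**Lemma 2** *Assume (A1) and (A3). There are $\alpha,c,C>0$, depending only on $X,\mathcal B,\nu$, such that with probability at least $1-Ce^{-cr}$ the following hold on $\{A:\|A-A_0\|\le\alpha\}$.*

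*(a) Every $t\in\mathbb R^{n(d+1)}$ equals $\mathcal J\varphi_{v,A}$ for some $v$ with $\|v\|_\infty\le C|t|$.*

*(b) There is a smooth map $v(A)$ such that $\varphi_{v(A),A}$ is a peak function with margin $c$. This map and its first two derivatives are bounded by $C$ in the norms $\|\cdot\|$ and $\|\cdot\|_\infty$.*

## 5. Global dynamics of extragradient in Zero-Infinity GAN

### 5.1. Bounded trajectories converge to global solutions

The two players evolve at comparable speeds when $|w_l|$ is of order $\sqrt{\tau/r}$ (Appendix B.1), so we measure the output weights in this unit. For a compact set $\mathcal K$ of generator parameters and $R\ge1$, define the exit time

$$N:=\inf\big\{k\ge0:\ \theta_k\notin\mathcal K\ \text{ or }\ \|w_k\|_\infty>R\sqrt{\tau/r}\big\}.$$

**Theorem 3** *Assume (A1)–(A3). There is a constant $C_*$, depending only on $X$, the generator, $\nu$ and $\mathcal K$, such that the following holds with probability at least $1-C_*e^{-r/C_*}$ over $A_0$. For all $\tau>0$, $R\ge1$ and $\eta>0$ with*

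$$r\ge C_*\tau R^4,\qquad \eta\le\frac{\sqrt{\tau/r}}{C_*R},\tag{4}$$

*and for every $(\theta_0,w_0)$, the iterates (2) satisfy*

$$\sum_{k<N}W(\theta_k)\le\frac{C_*R^3\sqrt{\tau/r}}{\eta},\qquad \sup_{k\le N}\|A_k-A_0\|\le\frac{C_*\tau R^4}{r}.\tag{5}$$

*Moreover, either $N<\infty$, or the whole sequence $(\theta_k,w_k,A_k)$ converges to a global solution.*

The set $\mathcal K$ is arbitrary, and $R$ may be as large as $(r/C_*\tau)^{1/4}$. For $\tau\ge1$, the usual initialization $|w_l|\le r^{-1/2}$ meets the bound on $w$. No null set of starting points $(\theta_0,w_0)$ is excluded.

With the largest step in (4), we get $\min_{k<K}W(\theta_k)\le C_*^2R^4/K$ for all $1\le K\le N$, uniformly in $r$ and $\tau$. The theorem also covers GDA. This is consistent with the instability at $w=0$ found in [13], because the limit here may have $w\ne0$.

### 5.2. Outline of the proof

Two obstacles separate (3) from Theorem 3. First, the hidden weights move at a speed proportional to $\sqrt W$, while the gain in (3) is quadratic in the error. We show that the first-order part of this motion is a total derivative, and remove it by a change of variables.

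Second, (3) gains nothing at a mode collapse. We use the loss itself to bound $\sum W$ by $\sum\Delta$ and the summed squared speed of the generator. A third function bounds this speed by $\sum\Delta$ in turn. Condition (4) closes the three inequalities. Appendix B gives the details.

### 5.3. Width and boundedness are needed

The next result follows the usual linearization at a manifold of equilibria [14, 16]. It shows that $N=\infty$ occurs on open sets of starting points, and that narrow discriminators fail.

**Proposition 4** *Assume (A1), (A2) and $W(\theta_*)=0$, and fix $r$ and $\tau$. For almost every $A_*$ and every sufficiently small $\eta$, EG started close enough to $(\theta_*,0,A_*)$ stays nearby and converges linearly to a stationary point.*

*(a) If $r\ge nd$, the limit is a global solution.*

*(b) If $r<nd$ and $Y$ is real analytic, the limit is non-optimal for almost every such start.*

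*On the event of Lemma 2 with $r\ge\tau$, conclusion (a) holds for $A_*=A_0$ whenever $\gamma:=\eta\sqrt{r/\tau}\le c$ and $|\theta_0-\theta_*|+\sqrt{r/\tau}\,\|w_0\|_\infty\le c\gamma^2$. Here $c>0$ is independent of $r$ and $\tau$.*

Part (b) shows that the convergence claim in [13, Theorem 3] needs a width condition. The zero eigenvalues in its spectrum can point toward non-optimal stationary points.

Exit also occurs on open sets, at every width.

**Proposition 5** *Let $n=d=1$, $x_1=1$, $Y(\theta)=\theta$ and $\eta\le1/20$. Suppose that initially $a_l>1$ and $0<w_l<1$ for all $l$, and $\theta_0<-4-5r/\tau$. Then EG satisfies $\theta_k<-4$ for all $k$, and every $w_l$ tends to infinity.*

## 6. Implicit bias of extragradient in Zero-Infinity GAN

Suppose that only the last generator layer $g$ is trained, so that $Y=\Phi g$ with $\Phi$ of rank $nd$. Then (A2) holds for all data.

**Corollary 6** *In the setting of Theorem 3 with $g_0=0$, either $N<\infty$ or $g_k\to\Phi^\top(\Phi\Phi^\top)^{-1}X_\pi$ for some permutation $\pi$.*

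Indeed, as observed in [13, Section 6], the iterates remain in the range of $\Phi^\top$. If $N=\infty$, Theorem 3 supplies a limit with $\Phi g=X_\pi$. The only solution of this system in that range is its minimum-norm solution.

The exit alternative is needed here too. If $\Phi\Phi^\top=I$ and $n\ge2$, all generated points start at zero and receive identical updates. Then $W$ stays bounded away from zero, and (5) forces $N<\infty$.

## 7. Conclusion

We extended the local analysis of the Zero-Infinity GAN to a global dichotomy. With a wide discriminator, two-timescale EG converges to a global solution unless the generator parameters or the output weights leave a prescribed region. Theorem 3 does not say which alternative holds from a given distant start, and Proposition 5 shows that unconditional convergence is false. Estimating the probability of exit, and making the dependence of $C_*$ on the data explicit, remain open.

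## Appendix A. Proofs for Section 4

### A.1. Density of sigmoid features

Let $\mathcal S=\operatorname{span}\{\psi(a,\cdot):a\in\operatorname{supp}\nu\}$. We claim that its closure in $C^2(\mathcal B)$ contains every odd smooth function. The argument is standard [18].

Let a continuous functional $\ell$ vanish on $\mathcal S$. Since $\sigma$ is holomorphic in a strip, $a\mapsto\ell(\psi(a,\cdot))$ is real analytic on $\mathbb R^d$. It vanishes on an open set, hence everywhere. Differentiating at $a=0$ gives $\sigma^{(|\mu|)}(0)\,\ell(y^\mu)=0$ for every nonzero multi-index $\mu$. All odd-order derivatives of $\sigma(t)=\frac12+\frac12\tanh(t/2)$ at zero are nonzero, so $\ell$ annihilates the odd polynomials. These approximate every odd smooth function in $C^2(\mathcal B)$, and Hahn–Banach proves the claim.

### A.2. Proof of Lemma 2

Taylor expansion at a nearest data point gives

$$\mathcal J\varphi=\mathcal J\varphi'\quad\Longrightarrow\quad|\varphi(y)-\varphi'(y)|\le C\|\varphi-\varphi'\|_{C^2}\operatorname{dist}(y)^2\quad\text{on }\mathcal B.\tag{6}$$

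So a peak function retains half its margin under sufficiently small $C^2$ perturbations that preserve its jet.

By (A1), disjoint bumps at the points $\pm x_j$ show that odd smooth functions realize every jet. They also give an odd peak function $\sum_j[\omega(y-x_j)-\omega(y+x_j)]$. Here $\omega\ge0$ is an even bump of small support with a unique, nondegenerate maximum $\omega(0)=1$.

By density, $\mathcal J$ maps $\mathcal S$ onto $\mathbb R^{n(d+1)}$. Approximate this peak function in $\mathcal S$, and restore its jet using a fixed linear right inverse of $\mathcal J|_{\mathcal S}$. By (6), the result is a peak function once the approximation is close enough. Adding terms with zero coefficients if needed, we obtain distinct $t_1,\dots,t_M\in\operatorname{supp}\nu$ and $\lambda^\circ\in\mathbb R^M$ with two properties:

- $\sum_m\lambda^\circ_m\psi(t_m,\cdot)$ is a peak function.
- The matrix $T^\circ$ with columns $\mathcal J\psi(t_m,\cdot)$ has full row rank.

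Fix a small $\alpha>0$. Let $I_m$ index the rows of $A_0$ within distance $\alpha$ of $t_m$. These sets are disjoint. Each ball has positive $\nu$-measure, so Hoeffding's inequality gives $\min_m|I_m|\ge cr$ with probability at least $1-Ce^{-cr}$.

On this event, for $\|A-A_0\|\le\alpha$, put $\psi_m^A=|I_m|^{-1}\sum_{l\in I_m}\psi(a_l,\cdot)$, and let $T(A)$ have columns $\mathcal J\psi^A_m$. We have $\|\psi_m^A-\psi(t_m,\cdot)\|_{C^2}\le C'\alpha$ with $C'$ independent of $\alpha$. For small $\alpha$, the right inverse $T^\dagger=T^\top(TT^\top)^{-1}$ is therefore bounded independently of $\alpha$.

Any combination $\sum_m\lambda_m\psi_m^A$ equals $\varphi_{v,A}$, where $v_l=r\lambda_m/|I_m|$ on $I_m$ and $v_l=0$ elsewhere. Taking $\lambda=T(A)^\dagger t$ proves (a). For (b), take

$$\lambda(A)=\lambda^\circ+T(A)^\dagger\big(T^\circ-T(A)\big)\lambda^\circ.$$

The resulting function has the same jet as the fixed peak function and is $O(\alpha)$-close to it in $C^2$. Hence (6) applies for small $\alpha$. The derivative bounds hold because $T(A)$ has fixed size, its entries are averages of fixed smooth functions, and $r/|I_m|\le C$. ∎

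These facts also justify the term non-optimal. If $h_\theta\equiv0$, the two empirical measures agree on odd smooth functions. A peak function then gives $\Delta=0$, and interpolation at the data gives $W=0$. Thus $\sup_{w,A}f$ is $0$ when $W=0$ and $\infty$ otherwise.

## Appendix B. Proofs for Section 5

### B.1. Rescaling and conventions

Set

$$\rho=R\sqrt{\tau/r},\qquad u=w/\rho,\qquad \varepsilon=R^{-2},\qquad\beta=\rho^2,\qquad\gamma=\eta R\sqrt{r/\tau}.$$

Then $\varepsilon\le1$, and (4) says that $\beta/\varepsilon\le1/C_*$ and $\gamma\le1/C_*$. Write $h=h_\theta$ and define vectors in $\mathbb R^{nd}$ by

$$b(a,Y)=\tfrac1n\big(\sigma'(a^\top y_i)\,a\big)_{i\le n},\qquad b(a)=b(a,X),\qquad q=\langle u_l\,b(a_l,Y)\rangle,\qquad p=\langle u_l\,b(a_l)\rangle.$$

In the variables $z=(\theta,u,A)$, the iteration is $\bar z_k=z_k+\kappa\gamma V(z_k)$ and $z_{k+1}=z_k+\gamma V(\bar z_k)$, where

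$$V_\theta=J^\top q,\qquad V_{u_l}=\varepsilon h(a_l),\qquad V_{a_l}=\varepsilon\beta\,u_l\nabla h(a_l).$$

Put $H=|V_\theta|^2$. For a smooth map $Q$, let $\dot Q$ denote the function $DQ\cdot V$.

Let $\mathcal K'$ be a closed ball containing the unit neighborhood of $\mathcal K$. Choose $\mathcal B$ to contain all $y_i(\theta)$ with $\theta\in\mathcal K'$, and work on the event of Lemma 2. We use the norm $\|z\|=\max(|\theta|,\|u\|_\infty,\|A\|)$ on the convex set

$$\Omega=\{\theta\in\mathcal K',\ \|u\|_\infty\le2,\ \|A-A_0\|\le\alpha/2\}.$$

In B.2–B.5, the constants $c,C$ and those in $O(\cdot)$ depend only on $X$, the generator, $\nu$ and $\mathcal K$. The constant $C_*$ is chosen last.

Call a map *uniformly smooth* if it and its first two derivatives are bounded by such a constant on $\Omega$. Outputs indexed by $l$ carry the maximum norm. This class is closed under products, averages over neurons, neuronwise composition with fixed smooth functions, and inversion of fixed-size matrices $\succeq cI$. In particular, $V$, $p$ and $q$ are uniformly smooth.

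### B.2. Pointwise estimates on $\Omega$

For an optimal permutation $\pi$, define $e\in\mathbb R^{nd}$ by $e_{\pi(i)}=y_i-x_{\pi(i)}$, so that $|e|^2=nW$. We use $e$ only pointwise and never differentiate it. Taylor's theorem gives

$$h(a_l)=-b(a_l)^\top e+O(W),\qquad\nabla h(a_l)=-Db(a_l)^\top e+O(W).\tag{7}$$

Since $W\le C$, it follows that

$$\|V_u\|_\infty+\|V_A\|\le C\varepsilon\sqrt W,\qquad\|V\|^2\le C(H+\varepsilon^2W).\tag{8}$$

**Lemma 7** *On $\Omega$ we have (i) $\langle b(a_l)b(a_l)^\top\rangle\succeq cI$, (ii) $\langle h(a_l)^2\rangle\ge cW-C\Delta$, and (iii) $|p|^2\le C(H+W)$.*

**Proof** (i) For a unit vector $\xi$, Lemma 2(a) gives a bounded $v$ with $\langle v_lb(a_l)\rangle=\xi$. Thus $1=\langle v_lb(a_l)^\top\xi\rangle\le C\langle(b(a_l)^\top\xi)^2\rangle^{1/2}$.

(ii) Assign to each $y_i$ a nearest data point. If this assignment is a bijection, then $W=\Delta$ and the claim is immediate. Otherwise some $x_j$ is missed. By Lemma 2(a), choose a bounded $v$ such that $\varphi_{v,A}$ equals $1$ at $x_j$, equals $0$ at the other data points, and has zero gradient at all of them. Then $|\varphi_{v,A}(y_i)|\le C\operatorname{dist}(y_i)^2$, so $\langle v_lh(a_l)\rangle\ge1/n-C\Delta$. Hence either $\Delta\ge c$ or $\langle h(a_l)^2\rangle\ge c$. The claim follows from $W\le C$.

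(iii) By (A2) and compactness, there is $c_0>0$ such that $JJ^\top\succeq cI$ on $\{\theta\in\mathcal K':W\le c_0\}$. On this set $|q|^2\le CH$, and $q$ differs from a block permutation of $p$ by $O(\sqrt W)$. Off this set, $|p|^2\le C\le CW/c_0$. ∎

### B.3. Three differential inequalities

**Corrected discriminator.** Define

$$\Gamma=\big\langle b(a_l)b(a_l)^\top+\beta u_l^2\,Db(a_l)Db(a_l)^\top\big\rangle\succeq cI,\qquad s=\Gamma^{-1}p.$$

These are uniformly smooth and independent of $\theta$. By (7),

$$\dot p=\varepsilon\big\langle h(a_l)b(a_l)+\beta u_l^2Db(a_l)\nabla h(a_l)\big\rangle=-\varepsilon\Gamma e+O(\varepsilon W).$$

By (8), every uniformly smooth map of $(u,A)$ has derivative $O(\varepsilon\sqrt W)$ along $V$. Also $\sqrt W|p|\le C(H+W)$ by Lemma 7(iii). Therefore $\dot s=-\varepsilon e+O(\varepsilon(H+W))$. Now put

$$\tilde u_l=u_l-b(a_l)^\top s,\qquad\tilde a_l=a_l-\beta u_lDb(a_l)^\top s.$$

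By (7), the terms linear in $e$ cancel in their derivatives:

$$\begin{aligned}\dot{\tilde u}_l&=\varepsilon\big[h(a_l)+b(a_l)^\top e\big]+O(\varepsilon(H+W))=O(\varepsilon(H+W)),\\ \dot{\tilde a}_l&=\varepsilon\beta u_l\big[\nabla h(a_l)+Db(a_l)^\top e\big]+O(\varepsilon\beta(H+W))=O(\varepsilon\beta(H+W)).\end{aligned}\tag{9}$$

Moreover, $\|\tilde A-A\|\le C\beta|p|\le\alpha/2$ for large $C_*$.

**The almost monotone quantity.** With $v(\cdot)$ from Lemma 2(b), let $S=\langle u_lv_l(\tilde A)\rangle$. It is uniformly smooth and independent of $\theta$. The peak property gives $\langle h(a_l)v_l(A)\rangle\ge c\Delta$. Replacing $v(A)$ by $v(\tilde A)$ changes this average by $O(\beta\sqrt W|p|)$. Together with (9), this yields

$$\dot S\ge c\varepsilon\Delta-C\varepsilon\beta(H+W).\tag{10}$$

**The loss.** Let $L=\langle u_lh(a_l)\rangle$. Since $\nabla_\theta L=-V_\theta$, Lemma 7(ii) gives

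$$\dot L=\varepsilon\langle h(a_l)^2\rangle+\varepsilon\beta\langle u_l^2|\nabla h(a_l)|^2\rangle-H\ \ge\ c\varepsilon W-C\varepsilon\Delta-H.\tag{11}$$

**The generator speed.** Fix a smooth, compactly supported vector field $\chi_0$ that equals $y-x_j$ near each $x_j$. Put $\chi(Y)=(\chi_0(y_i))_i$ and $U=\chi(Y)^\top q$. Then $|\chi|\le C\sqrt\Delta$ and

$$\dot U=q^\top D\chi\,JJ^\top q+\chi^\top\dot q.$$

When $\Delta$ is below a fixed constant, $D\chi=I$ and the first term equals $H$. Otherwise both this term and $H$ are bounded by $C\Delta$. By (8), the second term is $O\big(\sqrt{\Delta(H+\varepsilon^2W)}\big)$. Young's inequality gives, for every $\delta\in(0,1)$,

$$\dot U\ge H-\frac C\delta\Delta-\delta(H+\varepsilon W).\tag{12}$$

Both $L$ and $U$ are uniformly smooth.

### B.4. Proof of Theorem 3: The bounds

We prove by induction on finite $K\le N$ that $\|A_K-A_0\|\le\alpha/4$. Suppose this holds for all $k<K$. Since $V$ is bounded on $\Omega$ and $\gamma$ is small, $z_k,\bar z_k,z_{k+1}\in\Omega$ for $k<K$. Write $H_k,W_k,\Delta_k$ for the values at $\bar z_k$.

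**Discretization.** As $V$ is Lipschitz and $\gamma$ is small, $\|V(z_k)\|\le2\|V(\bar z_k)\|$. As $\sqrt W$ is Lipschitz, (8) then gives

$$W(\theta_k)\le C(H_k+W_k).\tag{13}$$

For uniformly smooth $Q$, integrate $DQ$ along $[z_k,z_{k+1}]$ and compare it with $DQ(\bar z_k)$. The error is at most $C\|z_{k+1}-z_k\|(\|z_{k+1}-z_k\|+\|\bar z_k-z_k\|)$. Thus

$$Q(z_{k+1})-Q(z_k)=\gamma\dot Q(\bar z_k)+O\big(\gamma^2(H_k+\varepsilon^2W_k)\big).\tag{14}$$

If $Q$ does not depend on $\theta$, only the increments of $(u,A)$ enter. Then (8) and (13) give the sharper estimate

$$Q(z_{k+1})-Q(z_k)=\gamma\dot Q(\bar z_k)+O\big(\gamma^2\varepsilon^2(H_k+W_k)\big).\tag{15}$$

For $Q=\tilde A$, the error has a further factor $\beta$, because $A$ is linear and $(\tilde A-A)/\beta$ is uniformly smooth.

**Summation.** Let $\Sigma_H=\gamma\sum_{k<K}H_k$, and define $\Sigma_W$ and $\Sigma_\Delta$ likewise. Put $Z=\Sigma_H+\varepsilon\Sigma_W$. The functions $S,L,U$ are bounded, so their increments sum to $O(1)$.

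Summing (14) for $L$, using (11), and absorbing the term $C\gamma\varepsilon^2\Sigma_W$ gives

$$Z\le C_1(1+\Sigma_\Delta+\Sigma_H)$$

for some constant $C_1\ge1$. Summing (14) for $U$ and using (12) gives

$$\Sigma_H\le C+\frac C\delta\Sigma_\Delta+(\delta+C\gamma)Z.$$

Take $\delta=1/(4C_1)$, and $\gamma$ so small that $C\gamma\le\delta$. Together these inequalities give $Z\le C(1+\Sigma_\Delta)$.

Next, summing (15) for $S$ and using (10) gives

$$\Sigma_\Delta\le\frac C\varepsilon+C(\beta+\gamma\varepsilon)(\Sigma_H+\Sigma_W)\le\frac C\varepsilon+C\Big(\frac\beta\varepsilon+\gamma\Big)Z.$$

Since $\beta/\varepsilon+\gamma\le2/C_*$, a large $C_*$ yields $Z\le C/\varepsilon$. Hence

$$\Sigma_H+\Sigma_W\le C/\varepsilon^2.\tag{16}$$

**Closing the induction.** Summing the increments of $\tilde A$, and using (9) and $\|\tilde A-A\|\le C\beta$, we obtain

$$\|A_K-A_0\|\le C\beta+C\varepsilon\beta(\Sigma_H+\Sigma_W)\le C\beta/\varepsilon=C\tau R^4/r.$$

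This is at most $\alpha/4$ for large $C_*$, which completes the induction. Finally, (13) and (16) give

$$\sum_{k<K}W(\theta_k)\le\frac{C}{\gamma\varepsilon^2}=\frac{CR^3\sqrt{\tau/r}}{\eta}.$$

This proves (5).

### B.5. Proof of Theorem 3: Convergence

Let $N=\infty$. By (16), $\sum_k(H_k+W_k)<\infty$. Hence $V(\bar z_k)$, $\bar z_k-z_k$ and $z_{k+1}-z_k$ tend to zero. Lemma 7(iii) then gives $p(z_k)\to0$.

By (9) and (15), the increments of $\tilde u$ and $\tilde A$ are absolutely summable. Since $\tilde u-u$ and $\tilde A-A$ are $O(|p|)$, both $u_k$ and $A_k$ converge.

The points $X_\pi$ form a finite set, $W(\theta_k)\to0$, and the steps tend to zero. So $Y(\theta_k)\to X_\pi$ for a single $\pi$. For large $k$, the convex hull of $\theta_k,\bar\theta_k,\theta_{k+1}$ lies in the part of $\mathcal K'$ where $JJ^\top\succeq cI$ and $|Y-X_\pi|^2=nW$. There define

$$\tilde\theta=\theta-J^\dagger(Y-X_\pi),\qquad J^\dagger=J^\top(JJ^\top)^{-1}.$$

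This map has bounded second derivatives there, so (14) applies to it. Since $(I-J^\dagger J)J^\top=0$,

$$\dot{\tilde\theta}=-(DJ^\dagger[V_\theta])(Y-X_\pi)=O(H+W).$$

The increments of $\tilde\theta$ are thus absolutely summable, and $\theta_k$ converges. By continuity, the limit of $z_k$ satisfies $V=0$ and $W=0$. ∎

### B.6. Proof of Proposition 4

Use the rescaling of B.1 with $R=1$, and relabel the data so that $Y(\theta_*)=X$. Let $z_*=(\theta_*,0,A_*)$ and $J_*=J(\theta_*)$. Constants may now depend on $r,\tau,A_*$.

Let $B\in\mathbb R^{r\times nd}$ have rows $b(a_l)^\top$, evaluated at $A_*$. By Appendix A.2, the vectors $b(a)$ span $\mathbb R^{nd}$. Some maximal minor of $B$ is therefore a nonzero analytic function of $A_*$, so $B$ has full rank for almost every $A_*$. Define

$$\begin{array}{llll}r\ge nd:&\zeta=(Y-X,\ p),&P_1=J_*J_*^\top,&P_2=B^\top B/r,\\ r<nd:&\zeta=(u,\ (h(a_l))_l),&P_1=I,&P_2=BJ_*J_*^\top B^\top/r.\end{array}$$

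In both cases $P_1,P_2\succ0$, $\zeta(z_*)=0$, and $\|V\|\le C|\zeta|$ near $z_*$. On $\|z-z_*\|\le\delta$, differentiation gives

$$\dot\zeta=M\zeta+O(\delta|\zeta|),\qquad M=\begin{pmatrix}0&P_1\\-P_2&0\end{pmatrix}.$$

In the first case this uses (7) and $q=p+O(\|u\|_\infty|Y-X|)$. In the second, the derivative of $h(a_l)$ is $-b(a_l,Y)^\top JJ^\top q+\beta u_l\nabla h(a_l)^\top\nabla h(a_l)$, and $\nabla h(a_l)=O(\delta)$.

Expanding the two EG steps yields

$$\zeta(z_{k+1})=(I+\gamma M+\gamma^2M^2)\zeta(z_k)+O(\gamma\delta|\zeta(z_k)|).$$

The matrix $M$ is invertible and skew-adjoint for the inner product given by $\operatorname{diag}(P_1^{-1},P_2^{-1})$. An eigenvalue $i\mu$ gives a multiplier of modulus $(1-\gamma^2\mu^2+\gamma^4\mu^4)^{1/2}$. Take $\gamma$ small and $\delta$ a small multiple of $\gamma$. Then $\zeta$ contracts by $1-c\gamma^2$ in the associated norm as long as $\|z_k-z_*\|\le\delta/2$.

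The distance traveled during this time is at most $C|\zeta(z_0)|/\gamma$. If $\|z_0-z_*\|\le c'\gamma^2$ with $c'$ small, the iterates therefore never leave that ball. They converge linearly to a point with $\zeta=0$, which is stationary. This proves (a). On the event of Lemma 2 with $A_*=A_0$ and $r\ge\tau$, uniform smoothness and Lemma 7(i) make all constants independent of $r$ and $\tau$.

For (b), the same estimates hold for the holomorphic extensions on a small complex ball, with Hermitian norms. The limit map $\Pi:z_0\mapsto\lim_kz_k$ is a uniform limit of holomorphic maps, hence analytic.

At $A=A_*$, the derivative of $(h(a_l))_l$ in $\theta$ at $\theta_*$ is $-BJ_*$, which has rank $r$. Its zero set is locally a manifold with tangent space $\ker(BJ_*)$. This space strictly contains $\ker J_*$, because $J_*$ is onto and $r<nd$. The manifold therefore has points arbitrarily close to $\theta_*$ with $Y\ne X$. With $u=0$, these points are fixed by $\Pi$.

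So the analytic map $Y\circ\Pi-X$ is not identically zero on the real ball, and its zero set is null. No other $X_\pi$ is attained near $\theta_*$, which proves (b). ∎

### B.7. Proof of Proposition 5

For $t\ge0$ we have $e^{-t}/4\le\sigma'(t)\le e^{-t}$. Hence, for $\theta\le-4$ and $a\ge1$,

$$\tfrac12\le h_\theta(a)\le1,\qquad\tfrac14e^{-a}\le h_\theta'(a)\le2e^{-a},\qquad0\le a\sigma'(a\theta)\le e^{-2a}.$$

We show inductively that $\theta_k\le\theta_0+4r/\tau$, and that every neuron has $a\ge1$ and $t:=we^{-a}\in(0,5]$.

Under these bounds, extrapolation increases $\theta$ by at most $5\eta r/\tau\le r/\tau$, so $\bar\theta_k<-4$. It also gives $\bar a\in[a,a+\frac12]$ and $\bar w\in[w,w+\eta]$. The increment $\delta_a=\eta\bar w\,h'_{\bar\theta_k}(\bar a)$ of $a$ therefore satisfies

$$\eta t/8\le\tfrac14\eta\bar we^{-\bar a}\le\delta_a\le2\eta(t+\eta)\le1.$$

The next value of $t$ is at most $(t+\eta)e^{-\delta_a}$. This is at most $5$ if $t\le4$, and at most $t(1+\eta/4)e^{-\eta/2}\le t$ if $t\ge4$.

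The neuron increases $\theta$ by at most

$$\frac\eta\tau\bar we^{-2\bar a}\le\frac4\tau e^{-a}\delta_a\le\frac{4}{\tau}\int_a^{a+\delta_a}e^{1-s}\,ds.$$

Summing over all steps so far and all neurons gives at most $4r/\tau$, which closes the induction. Each $w_l$ increases by at least $\eta/2$ per step, so it tends to infinity. ∎
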